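\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}
\def\RR{\mathbb{R}}
\def\mcN{\mathcal{N}}
\def\Sdual{S_{\rm dual}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{.95\textwidth}\setlength{\parskip}{4pt}#1\end{minipage}}\end{center}}

\begin{document}

\begin{center}
{\large\bf Normal Vectors and the Oracle Complexity of\\ Affine Variational Inequalities with Dual Solutions}
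\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We determine how many operator evaluations can be saved by exploiting the normal vectors of the feasible set, for affine variational inequalities in $\RR^n$ whose solutions also solve the dual (Minty) problem. Suppose that the normal vectors span at most $m$ dimensions. Let $\kappa=LD/\eps$, where $L$ is a Lipschitz constant, $D$ bounds the initial distance to a solution, and $\eps$ is the target residual. For deterministic algorithms that know the feasible set and see only values of the operator, the worst-case number of evaluations is $\min\{n,\kappa^2,\kappa\sqrt{m+1}\}$, up to absolute constants. Thus, when $m,n\ge\kappa^2$, no deterministic use of normal vectors improves the order of the extragradient algorithm. For smaller $m$, a conceptual algorithm attains the best possible improvement. Unless ${\rm PPAD}={\rm FP}$, no deterministic polynomial-time algorithm lowers the exponent $2$ of $\kappa$, even at the price of a polynomial factor in $m$.

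\medskip\hrule

\section{Introduction}

Let $C\subseteq\RR^n$ be nonempty, closed and convex, and let $T:\RR^n\to\RR^n$. This work concerns the cost of solving the variational inequality
\begin{equation}\label{prob}
\text{find } x_*\in C \text{ such that } \la T(x_*),x-x_*\ra\ge0\quad\forall\,x\in C .
\end{equation}
Its dual, or Minty, problem is
\begin{equation}\label{dual}
\text{find } x_*\in C \text{ such that } \la T(x),x-x_*\ra\ge0\quad\forall\,x\in C .
\end{equation}
Write $S_*$ and $\Sdual$ for the two solution sets, and $\mcN_C(x)$ for the normal cone of $C$ at $x$. We work under two assumptions:
\begin{enumerate}[label=({\bf A\arabic*}),leftmargin=.5in]
\item\label{a1} $T(x)=Ax+T(0)$ for a matrix $A$ with $\|A\|\le L$.
\item\label{a2} $\varnothing\ne S_*\subseteq\Sdual$.
\end{enumerate}

Bello-Cruz, D\'iaz Mill\'an and Phan \cite{BDP} added normal vectors of $C$ to the steps of the extragradient algorithm \cite{Kor}, and proved convergence of their linesearch versions for continuous $T$ under \ref{a2}. Their evidence that normal vectors help is a nonmonotone problem satisfying \ref{a1} and \ref{a2} \cite[Example~5.1]{BDP}. They leave open the search for more efficient variants and for the best choice of normals. We ask how much any such variant can gain on this class of problems. The answer is governed by the dimension of the subspace
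\[
E_C:=\spn\bigcup_{x\in C}\mcN_C(x).
\]
For instance, $\dim E_C\le m$ if $C$ is given by $m$ linear constraints, or if only $m$ variables are constrained.

\subsection{Known Complexity Bounds}

We call $x\in C$ an \emph{$\eps$-solution} if
\[
r(x):=L\,\|x-P_C(x-T(x)/L)\|\le\eps ,
\]
where $P_C$ is the projection onto $C$. This is a quantitative form of the stopping test in \cite{BDP}. Let $x^0\in C$ satisfy $\dist(x^0,S_*)\le D$, and put $\kappa=LD/\eps$.

\noindent({\bf a}) For monotone Lipschitz operators, $O(\kappa)$ evaluations suffice \cite{YR,COZ}. In high dimension this is optimal, already for affine operators and $C=\RR^n$ \cite{Nem,YR}.

\noindent({\bf b}) If monotonicity is replaced by $\Sdual\neq\varnothing$, extragradient algorithms need $O(\kappa^2)$ evaluations \cite{DL}. On bounded sets there is also an ellipsoid algorithm whose cost is polynomial in $n$ and $\log(1/\eps)$ \cite{AFSZ}.

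\noindent({\bf c}) Without \ref{a2}, affine problems are PPAD-hard on cubes \cite{Rub,BCCF} and on $\ell_p$ balls with $p\neq2$ \cite{APY}.

\noindent({\bf d}) The closest lower bound that we know is due to Hamaguchi, Marumo and Takeda \cite{HMT}. They show that deterministic algorithms need $\Omega(\eps^{-2})$ gradients to find an $\eps$-stationary point of a nonconvex quadratic on a known polytope. Their class is defined by the initial objective gap, rather than by \ref{a2} and $D$, and it places no bound on $\dim E_C$.

For \ref{a1}--\ref{a2} in high dimension, ({\bf a}) and ({\bf b}) leave a gap between $\kappa$ and $\kappa^2$. We close it for every value of $\dim E_C$.

\subsection{Main Results}

An \emph{algorithm} receives $(C,x^0,L,D,\eps)$ and evaluates $T$ at points of $\RR^n$. Each point is an arbitrary deterministic function of the data and of the earlier values. Projections, normal vectors and all other computations are free, but products with $A^\top$ are not supplied. Every deterministic rule for selecting normals and stepsizes in \cite{BDP} from the available information fits this model.

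Consider the instances of \ref{a1}--\ref{a2} in $\RR^n$ with $\dim E_C\le m$ and $LD/\eps\le\kappa$. Let $Q(n,m,\kappa)$ be the least $k$ for which some algorithm has, on each of them, an $\eps$-solution among its first $k$ evaluation points. (Evaluating $T$ at the output adds one to the count.)

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, for all $n\ge1$, $m\ge0$ and $\kappa\ge1$,
\[
c\,\min\big\{n,\ \kappa^2,\ \kappa\sqrt{m+1}\big\}\ \le\ Q(n,m,\kappa)\ \le\ 400\,\min\big\{n,\ \kappa^2,\ \kappa\sqrt{m+1}\big\}.
\]
The lower bound holds already for problems with a unique solution in which $C$ is $\RR^n$ or the product of a cube and a Euclidean space.
\end{theorem}

So the extragradient algorithm, with or without normal vectors, has the optimal order when $m,n\ge\kappa^2$. For fixed $m$, the order $\kappa$ of monotone problems is attainable without monotonicity. Between these extremes, $m$ normal directions cost exactly a factor $\sqrt{m+1}$, provided $n$ is large enough.

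The algorithm that attains $\kappa\sqrt{m+1}$ is conceptual: it solves explicit, possibly nonmonotone, affine problems in $m$ variables. Our second result shows that some expensive computation of this kind is needed. Let
\[
K_m:=[-1/\sqrt m,\,1/\sqrt m\,]^m .
\]

\begin{theorem}\label{ppad}
Fix $\theta\in(0,2)$ and a polynomial $q$. Consider the instances of {\rm\ref{a1}--\ref{a2}} with $C=K_m\times\RR^{n-m}$, $m$ a perfect square, $x^0=0$, $L=4$, and integers $D$ and $1/\eps$. Suppose that a deterministic Turing machine, which may request values of $T$ at rational points to any precision, outputs an $\eps$-solution of each of them in time polynomial in $n$, $D$ and $1/\eps$, using at most $q(m)\kappa^{2-\theta}$ evaluations. Then ${\rm PPAD}={\rm FP}$.
\end{theorem}

Section~\ref{s:prel} collects auxiliary facts and the bound $O(\kappa^2)$. Section~\ref{s:alg} presents the conceptual algorithm. Section~\ref{s:oracle} constructs a resisting oracle that makes one product with a hidden matrix cost many evaluations. Section~\ref{s:ex} uses it to build the hard examples and to complete both proofs, and Section~\ref{s:concl} lists open questions.

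\section{Preliminaries}\label{s:prel}

Vectors carry the Euclidean norm and matrices the operator norm. We write $[g_0,\dots,g_s]$ for the matrix with columns $g_j$, and $\preceq$ for the semidefinite order. If $v\in\mcN_C(x)$, then $x=P_C(x+v/L)$. Since $P_C$ is nonexpansive, it follows that
\begin{equation}\label{res}
r(x)\le\|T(x)+v\|\qquad\forall\,x\in C,\ v\in\mcN_C(x).
\end{equation}

\begin{fact}\label{f:HS}{\rm(See \cite{HS})}
If $C$ is also compact and $T$ is continuous, then \eqref{prob} has a solution.
\end{fact}

\begin{fact}\label{f:prob}{\rm(See \cite{Ver} for (i)--(iii) and \cite[Theorem II.13]{DS} for (iv))}
\begin{enumerate}
\item A sum of independent random variables with values in intervals of lengths $l_i$ exceeds its mean by $t>0$ with probability at most $\exp(-2t^2/\sum l_i^2)$.
\item If $(Y,Y')$ is a centered Gaussian pair with correlation $\varrho$, then $\mathbb E[\sgn Y\sgn Y']=\frac2\pi\arcsin\varrho$.
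\item For $\delta\in(0,1)$, the unit ball of $\RR^s$ contains a $\delta$-net with at most $(3/\delta)^s$ points.
\item An $m\times d$ matrix with independent $N(0,1/m)$ entries has norm greater than $1+\sqrt{d/m}+t$ with probability at most $\exp(-mt^2/2)$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{l:split}
Let $H:=E_C^\perp$. Then $C+H=C$. Under {\rm\ref{a1}--\ref{a2}}, $\la Ah,h\ra\ge0$ for all $h\in H$.
\end{lemma}
\begin{proof}
Take $x\in C$ and $h\in H$. Put $y=P_C(x+h)$ and $u=x+h-y\in\mcN_C(y)$. Since $u\perp h$, we have $\|u\|^2=\la u,x-y\ra\le0$, so $x+h\in C$. Now \eqref{dual} at $x_*+th$ gives $t\la T(x_*),h\ra+t^2\la Ah,h\ra\ge0$ for all real $t$.
\end{proof}

\begin{lemma}\label{l:gap}
Let $\xi\in K_m$ and $\|u\|\le L$. If $L\|\xi-P_{K_m}(\xi-u/L)\|\le\eps$, then $\la u,\xi-\zeta\ra\le3\eps$ for all $\zeta\in K_m$.
\end{lemma}
\begin{proof}
Let $\xi'=P_{K_m}(\xi-u/L)$. The cube has diameter $2$, so the projection inequality gives $\la u,\xi'-\zeta\ra\le L\la\xi'-\xi,\zeta-\xi'\ra\le2\eps$. Moreover, $\la u,\xi-\xi'\ra\le\eps$.
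\end{proof}

\subsection{The Cost of the Conditional Extragradient Algorithm}

Here and in Section~\ref{s:alg}, we divide $T$ and $\eps$ by $L$, so that $L=1$ and $D/\eps\le\kappa$. We fix $x_*\in S_*$ with $\|x^0-x_*\|\le D$. With stepsize $1/4$, \cite[Algorithm 2.15]{BDP} reads
\begin{equation}\label{ceg}
z^k=P_C\big(x^k-\tfrac14(T(x^k)+u^k)\big),\qquad x^{k+1}=P_C\big(x^k-\tfrac14(T(z^k)+v^k)\big).
\end{equation}
Its admissible normals $u^k\in\mcN_C(x^k)$ and $v^k\in\mcN_C(z^k)$, which may be zero, satisfy $\|v^k-u^k\|\le\|x^k-z^k\|$.

\begin{fact}\label{f:BDP}{\rm(See \cite[Lemma 2.17]{BDP})}
The iterates \eqref{ceg} satisfy $\|x^{k+1}-x_*\|^2\le\|x^k-x_*\|^2-\frac34\|z^k-x^k\|^2$.
\end{fact}

The standard consequence (compare \cite{DL}) is the following.

\begin{proposition}\label{p:eg}
For any admissible normals, \eqref{ceg} reaches an $\eps$-solution within $98\kappa^2$ evaluations.
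\end{proposition}
\begin{proof}
The vector $v^k+4(x^k-z^k)-T(x^k)-u^k$ belongs to $\mcN_C(z^k)$, so \eqref{res} gives $r(z^k)\le6\|x^k-z^k\|$. By Fact~\ref{f:BDP}, at most $48\kappa^2$ indices have $r(z^k)>\eps$. Each iteration uses two evaluations.
\end{proof}

\begin{remark}
The iteration \eqref{ceg} can be this slow even if $E_C=\{0\}$. Let $C=\RR^2$, $\|x^0\|=1$ and $\eps\le1/2$, and let $T$ be $2\eps$ times the rotation by $\pi/2$. Then $\|z^k\|^2\ge\|x^k\|^2\ge(1-\eps^2/4)^k$, while $\eps$-solutions have norm at most $1/2$.
\end{remark}

\section{Conceptual Algorithm on the Span of the Normal Vectors}\label{s:alg}

Write $E=E_C$ and $H=E^\perp$, and fix $\lambda\ge1$. By Lemma~\ref{l:split}, the operator $B:=I+\lambda P_HA$ on $H$ satisfies $\la Bh,h\ra\ge\|h\|^2$ and $\|B\|\le2\lambda$. We first approximate its inverse by averaging extragradient steps.

\begin{lemma}\label{l:poly}
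There is a polynomial $R$ of degree at most $96\lambda-1$, depending only on $\lambda$, such that $\|B(I-R(B)B)\|\le1/3$.
\end{lemma}
\begin{proof}
Let $\alpha=1/(4\lambda)$, $\nu=\lceil48\lambda\rceil$ and $W=I-\alpha B+\alpha^2B^2$. For $h\in H$ and $y=h-\alpha Bh$, we have $Wh=h-\alpha By$ and $\|By-Bh\|\le\|Bh\|$. Hence
\[
\|Wh\|^2=\|h\|^2-2\alpha\la By,y\ra+\alpha^2\big(\|By-Bh\|^2-\|Bh\|^2\big)\le\|h\|^2 .
\]
Define $R$ by $1-tR(t)=\frac1\nu\sum_{i=0}^{\nu-1}(1-\alpha t+\alpha^2t^2)^i$. Its degree is $2\nu-3$, and
\[
\alpha(I-\alpha B)\,B\,(I-R(B)B)=(I-W^\nu)/\nu .
\]
Since $\|(I-\alpha B)^{-1}\|\le2$, the norm in question is at most $4/(\alpha\nu)\le1/3$.
\end{proof}

Put $\mathcal R:=-\lambda R(B)P_H$. The outer loop below is the hybrid proximal extragradient step of Solodov and Svaiter \cite{SS}. The saving comes from treating the normal directions only once, in Step~0.

\algbox{
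{\bf Conceptual Algorithm N.} Given $\lambda\ge1$.

{\bf Step 0 (Initialization):} Evaluate $T(0)$. For each $\eta$ in a basis of $E$, compute $A\eta$, $\mathcal RA\eta$ and $A\mathcal RA\eta$. Set $k\leftarrow0$.

{\bf Step 1 (Reduction):} Compute $T(x^k)$, $\mathcal RT(x^k)$ and $A\mathcal RT(x^k)$. The maps
$z(\eta):=x^k+\eta+\mathcal R\big(T(x^k)+A\eta\big)$ and $\eta\mapsto T(z(\eta))$ are now known on $E$.

{\bf Step 2 (Choice of the Normal):} Let $C_k:=\{\eta\in E: x^k+\eta\in C,\ \|\eta\|\le2D\}$. Find $\eta^k\in C_k$ with
\[
\la\lambda T(z(\eta^k))+\eta^k,\ \eta-\eta^k\ra\ge0\qquad\forall\,\eta\in C_k .
\]
Set $z^k:=z(\eta^k)$ and $v^k:=-P_ET(z^k)-\eta^k/\lambda$.

{\bf Step 3 (Stopping Test):} If $\|T(z^k)+v^k\|\le\eps$, evaluate $T$ at $z^k$ and stop.

{\bf Step 4 (Update):} Set $x^{k+1}:=x^k-\lambda(T(z^k)+v^k)$ and $k\leftarrow k+1$. Go to {\bf Step 1}.
}

\begin{proposition}\label{p:step}
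{\bf Conceptual Algorithm N} is well-defined. Moreover, $z^k\in C$, $v^k\in\mcN_C(z^k)$, and
\[
\|x^{k+1}-x_*\|^2\le\|x^k-x_*\|^2-\tfrac13\lambda^2\|T(z^k)+v^k\|^2 .
\]
\end{proposition}
\begin{proof}
Assume inductively that $x^k\in C$ and $\|x^k-x_*\|\le D$. Step~2 is solvable by Fact~\ref{f:HS}. Define $x^{k+1}$ by Step~4, even if the algorithm stops. Both $z^k$ and $x^{k+1}$ lie in $x^k+\eta^k+H$, which is contained in $C$ by Lemma~\ref{l:split}.

Let $d=z^k-x^k$, $h=P_Hd$ and $\bar h=-\lambda B^{-1}P_H(T(x^k)+A\eta^k)$. Then $h=R(B)B\bar h$, and
\[
e:=\lambda(T(z^k)+v^k)+d=\lambda P_HT(z^k)+h=B(h-\bar h).
\]
Lemma~\ref{l:poly} and $\|B^{-1}\|\le1$ give $3\|e\|\le\|\bar h\|\le\|h\|+\|e\|$. Thus $\|e\|\le\|d\|/2$.

The point $P_E(x_*-x^k)$ belongs to $C_k$, and using it in Step~2 gives $\la v^k,z^k-x_*\ra\ge0$. Together with \ref{a2}, this yields $\la e-d,z^k-x_*\ra\ge0$. Since $x^{k+1}=z^k-e$ and $x^k=z^k-d$,
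\[
\|x^{k+1}-x_*\|^2-\|x^k-x_*\|^2=\|e\|^2-\|d\|^2-2\la e-d,z^k-x_*\ra\le-\tfrac34\|d\|^2 .
\]
The stated inequality follows from $\lambda\|T(z^k)+v^k\|=\|e-d\|\le\frac32\|d\|$.

We also get $\|\eta^k\|\le\|d\|<2D$. By convexity, the inequality in Step~2 then holds for all $\eta\in E$ with $x^k+\eta\in C$. Taking $\eta=P_E(y-x^k)$ with $y\in C$ shows that $v^k\in\mcN_C(z^k)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
First suppose that $\kappa\ge\sqrt{m+1}$, and take $\lambda=\kappa/\sqrt{m+1}$. By Proposition~\ref{p:step} and \eqref{res}, the algorithm stops at an $\eps$-solution after at most $1+3\kappa^2/\lambda^2$ iterations. A product with $A$ costs one evaluation. So Step~1, and each basis vector in Step~0, costs at most $97\lambda$ evaluations. The total is at most
\[
2+97\lambda\,(m+1+3\kappa^2/\lambda^2)\le390\,\kappa\sqrt{m+1}.
\]
Proposition~\ref{p:eg} gives the bound $98\kappa^2$, which also covers the case $\kappa<\sqrt{m+1}$. Finally, $n+1$ evaluations determine $T$, so $Q(n,m,\kappa)\le n+2$.
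\end{proof}

\section{A Resisting Oracle with Delay}\label{s:oracle}

From now on, $k$ is the number of evaluations allowed. The procedure below places a hidden $d\times d$ matrix behind a damped linear system in $N$ auxiliary variables. A \emph{relay} answers a new direction with a fresh orthogonal vector, as in the classical resisting oracles (see \cite{Nem}). A \emph{release} reveals one product with the hidden matrix. We show that $k$ queries cause fewer than $2\gamma^2k$ releases, however they are combined. The rank-one bookkeeping is suggested by the Blaschke--Potapov factorization of contractive matrix functions \cite{Pot}, but we use no result of that theory.

We identify $f\in\RR^N$ with $(0,f)\in\RR^d\times\RR^N$. All choices in the procedure are made by fixed rules.

\algbox{
{\bf Procedure R.} Given integers $d,k\ge1$ and $N\ge3k$, a number $\gamma\in(0,1/\sqrt2\,]$, and $g_1,g_2,\ldots\in\RR^d$. Put $\rho:=\sqrt{1-\gamma^2}$.

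{\bf Step 0 (Initialization):} Set to zero a subspace $V\subseteq\RR^{d+N}$ and three linear maps $U:\RR^{d+N}\to\RR^N$, $\Gamma:\RR^{d+N}\to\RR^d$ and $J:\RR^d\to\RR^N$. At every moment, write
\[
X\xi:=(\xi,J\xi),\qquad\Lambda:=P_{V^\perp}X,\qquad M:=\Lambda^\top\Lambda .
\]
Perform Steps 1--3 for each of at most $k$ successive inputs $\hat x\in\RR^{d+N}$.

{\bf Step 1 (Relay):} If $\hat x\notin V$, let $v:=P_{V^\perp}\hat x/\|P_{V^\perp}\hat x\|$ and $a:=X^\top v$. Choose a unit vector $f\in\RR^N$ orthogonal to $V$, to $v$ and to all earlier vectors $f$, and set
\[
V\leftarrow V+\RR v,\qquad U\leftarrow U+fv^\top,\qquad J\leftarrow J+\rho fa^\top .
\]
{\bf Step 2 (Release):} While $M$ has an eigenvalue $\tau\in(0,1/2)$, do the following. Let $j$ be the first index not yet used, let $y_j$ be a unit eigenvector for $\tau$, put $v:=\Lambda y_j/\sqrt\tau$, and set
\[
V\leftarrow V+\RR v,\qquad\Gamma\leftarrow\Gamma+g_jv^\top/\sqrt\tau .
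\]
{\bf Step 3 (Answer):} Return $U\hat x$ and $\Gamma\hat x$.
}

The vectors $v$ form an orthonormal basis of $V$, and $U$ and $\Gamma$ vanish on $V^\perp$. Each input belongs to $V$ when it is answered. Hence all answers agree with the final maps $U$ and $\Gamma$. Note also that $y_j$ is chosen before $g_j$ is used.

Let $t$ be the number of releases so far, and put $Z:=\spn\{y_1,\dots,y_t\}$ and $G:=\sum_{j\le t}g_jy_j^\top$.

\begin{proposition}\label{p:R}
{\bf Procedure R} is well-defined, and every release has $\tau\ge1/4$. Initially and after each answer, the following hold:
\begin{enumerate}
\item $J=\rho UX$ and $\Gamma X=G$.
\item $\|J\|\le1/\gamma$.
\item The vectors $y_j$ are orthonormal, and $\|\Lambda\xi\|^2\ge\frac12\dist(\xi,Z)^2$ for all $\xi\in\RR^d$.
\item $t<2\gamma^2k$.
\end{enumerate}
\end{proposition}
\begin{proof}
We check that every update preserves (i) and the relations
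\begin{equation}\label{inv}
M+\gamma^2J^\top J\preceq I,\qquad\ker M=Z .
\end{equation}
They hold initially, when $M=I$. They imply that $\Delta:=\tr(P_{Z^\perp}-M)\ge0$, and initially $\Delta=0$. A subscript $+$ marks updated objects.

\emph{Relay.} We have $X_+=X+\rho fa^\top$. Since $f\perp V+\RR v$, we have $Uf=0$, $\Gamma f=0$ and $v^\top f=0$. Thus $U_+X_+=UX+fa^\top$ and $\Gamma X_+=\Gamma X$, which preserves (i).

Next, $a=\Lambda^\top v$ and $\Lambda_+=\Lambda-va^\top+\rho fa^\top$. The range of $J$ lies in the span of the earlier vectors $f$. So the new $f$ is orthogonal to the ranges of $J$, $X$ and $\Lambda$, and
\[
M_+=M-\gamma^2aa^\top,\qquad J_+^\top J_+=J^\top J+\rho^2aa^\top .
\]
This preserves the first relation in \eqref{inv}. By the Cauchy--Schwarz inequality, $aa^\top\preceq M\preceq I$. Hence $\frac12M\preceq M_+\preceq M$, the kernel is unchanged, and $\Delta$ grows by at most $\gamma^2$. The nonzero eigenvalues were at least $1/2$ before the relay, so they are now at least $1/4$.

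\emph{Release.} The vector $v$ is a unit vector in $V^\perp$, and $X^\top v=\Lambda^\top v=\sqrt\tau\,y_j$. The maps $U$, $J$ and $X$ do not change, while
\[
\Gamma_+X=\Gamma X+g_jy_j^\top,\qquad M_+=M-\tau y_jy_j^\top .
\]
Also $y_j\perp\ker M=Z$. So (i) and \eqref{inv} are preserved, and the other eigenvalues of $M$ are unchanged. The quantity $\Delta$ drops by $1-\tau>1/2$.

There are at most $k$ relays, so $\Delta\geq0$ gives $t<2\gamma^2k\le k$ at all times. In particular, each $f$ is subject to fewer than $3k$ linear constraints, and so it exists. Finally, (ii) and (iii) follow from \eqref{inv} and the exit condition of Step~2.
\end{proof}

For the final maps, let $\Pi$ be the orthogonal projection onto $\ker U$, and define the linear map
\[
\Psi(\xi,p):=p-\rho\,U(\xi,p).
\]
By Proposition~\ref{p:R}(i), $\Psi(\xi,J\xi)=0$. The next lemma shows that $\Psi$ can be small at an input only if $\xi$ is close to the released subspace $Z$.

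\begin{lemma}\label{l:energy}
Suppose that $t=0$ or $\|[g_1,\dots,g_t]\|\le2$. For all $(\xi,p)\in\RR^{d+N}$,
\begin{equation}\label{energy}
2\la\Psi(\xi,p),p\ra\ge\gamma^2\|p\|^2-\|\xi\|^2+\|\Pi(\xi,p)\|^2,\qquad\|\Gamma(\xi,p)\|\le4\|\Pi(\xi,p)\| .
\end{equation}
If $(\xi,p)\in V$, then also
\begin{equation}\label{close}
\dist(\xi,Z)\le\frac{\sqrt2}{\gamma}\|\Psi(\xi,p)\|,\qquad\|\Gamma(\xi,p)-G\xi\|\le\frac4\gamma\|\Psi(\xi,p)\| .
\end{equation}
\end{lemma}
\begin{proof}
The vectors $f$ are orthonormal, and so are the vectors $v$. Hence $\|U(\xi,p)\|^2=\|\xi\|^2+\|p\|^2-\|\Pi(\xi,p)\|^2$. The first inequality now follows from $2\rho\la U(\xi,p),p\ra\le\rho^2\|p\|^2+\|U(\xi,p)\|^2$. The second holds because the release vectors $v$ are orthonormal, lie in $\ker U$, and have $\tau\ge1/4$.

Let $(\xi,p)\in V$, $q=p-J\xi$ and $\psi=\Psi(\xi,p)=\Psi(0,q)$. By \eqref{energy},
\[
\gamma^2\|q\|^2+\|\Pi(0,q)\|^2\le2\la\psi,q\ra\le\gamma^2\|q\|^2+\|\psi\|^2/\gamma^2 .
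\]
So $\|\Pi(0,q)\|\le\|\psi\|/\gamma$. Since $X\xi+(0,q)\in V$ and $V^\perp\subseteq\ker U$, we get $\|\Lambda\xi\|=\|P_{V^\perp}(0,q)\|\le\|\psi\|/\gamma$. Proposition~\ref{p:R}(iii) gives the first part of \eqref{close}. The second follows from $\Gamma(\xi,p)-G\xi=\Gamma(0,q)$.
\end{proof}

As a first application we recover the known unconstrained bound (see \cite{Nem,YR}), which we need for small $m$.

\begin{proposition}\label{p:free}
Let $k\geq1$, $n\ge3k$, $C=\RR^n$, $x^0=0$, $L=2$, $D=1$ and $\eps=1/(3k)$. For every algorithm there is an instance with a unique solution on which none of the first $k$ evaluation points is an $\eps$-solution.
\end{proposition}
\begin{proof}
Run {\bf Procedure R} with $d=1$, $N=n$ and $\gamma^2=1/(2k)$, giving it $(\gamma,x)$ for each query $x$. No release occurs, by Proposition~\ref{p:R}(iv). The operator $T(x)=\Psi(\gamma,x)$ is $2$-Lipschitz and strongly monotone, and its zero $J\gamma$ has norm at most $1$. At each query, \eqref{close} gives $\|T(x)\|\ge\gamma^2/\sqrt2>\eps$.
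\end{proof}

\section{The Examples}\label{s:ex}

The examples have three blocks of variables. The first carries a problem on the cube $K_m$ that needs order $m$ matrix-vector products at constant accuracy. The second delays these products by {\bf Procedure R}. The third enforces \ref{a2} through a term that vanishes at every query.

\subsection{A Hard Problem on the Cube}

The next lemma says that few products with a random matrix do not suffice to find $\xi$ with $\xi\approx\sgn(g_0+G\xi)/\sqrt m$. Its proof compares the part of $\xi$ that is fixed early with the part of the sign vector that is predictable at that time. This idea is borrowed from the study of chaos in random networks \cite{SCS} and of incremental message passing \cite{Mon}. Set $\delta:=10^{-11}$.

\begin{lemma}\label{l:cube}
There is an absolute integer $m_0\geq8$ with the following property. Let $s\ge1$ and $m=m_0s$. Let $y_j=y_j(g_0,\dots,g_{j-1})\in\RR^m$, $1\le j\le s$, be arbitrary functions whose values are orthonormal for all $g_0,\dots,g_s\in\RR^m$. Then there exist $g_0,\dots,g_s$ with $\|[g_0,\dots,g_s]\|\le2$ for which no $\xi\in K_m$ and $c'\in\RR^s$ with $\|c'\|\le1$ satisfy both
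\begin{equation}\label{both}
\Big\|\xi-\sum_{j=1}^sc'_jy_j\Big\|\le\delta\qquad\text{and}\qquad\max_{\zeta\in K_m}\Big\la g_0+\sum_{j=1}^sc'_jg_j,\ \zeta-\xi\Big\ra\le\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde g_0,\dots,\tilde g_s$ be independent $N(0,I/m)$ vectors. Obtain $g_j$ by rounding $\tilde g_j$ to a grid so fine that $\|[g_0,\dots,g_s]-[\tilde g_0,\dots,\tilde g_s]\|\le\delta$. The grid is countable, so $y_j$ is a measurable function of $\tilde g_0,\dots,\tilde g_{j-1}$. Fix a $\delta$-net of the unit ball of $\RR^s$ as in Fact~\ref{f:prob}(iii), and put $\alpha=10^{-5}$.

\smallskip\noindent{\bf Part 1:} (Three likely events.) For a point $c$ of the net, let
\[
Y=\tilde g_0+\sum_{j=1}^sc_j\tilde g_j,\qquad S=\sgn(Y)/\sqrt m\in K_m ,
\]
with the sign taken coordinatewise and $\sgn0=1$. The coordinates $Y_l$ are independent Gaussians of variance at least $1/m$. So $|Y_l|\le\alpha/\sqrt m$ has probability at most $0.8\alpha$. The first event is
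\begin{equation}\label{E1}
\#\{l:|Y_l|\le\alpha/\sqrt m\}\le\alpha m .
\end{equation}
The other two events are defined when $\|c\|\ge0.99$. Let $i$ be the largest index with $\sum_{j\ge i}c_j^2\ge1/9$. Then $\sum_{j\le i}c_j^2>0.99^2-1/9>0.93^2$. Let $u$ be the unit vector in the direction of $\sum_{j\le i}c_jy_j$, so that
\begin{equation}\label{early}
\Big\la u,\sum_{j=1}^sc_jy_j\Big\ra>0.93 .
\end{equation}
The vector $u$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $\tilde g_0,\dots,\tilde g_{i-1}$. Put $\bar S=\mathbb E[S\,|\,\mathcal F]$. Two copies of $Y_l$ that are conditionally independent given $\mathcal F$ have correlation
\[
\frac{1+\sum_{j<i}c_j^2}{1+\|c\|^2}\le\frac{17}{18}.
\]
By Fact~\ref{f:prob}(ii), $\mathbb E\|\bar S\|^2\le\frac2\pi\arcsin\frac{17}{18}<0.79$. The two remaining events are
\begin{equation}\label{E2}
\|\bar S\|^2\le0.81\qquad\text{and}\qquad\la u,S-\bar S\ra\le0.01 .
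\end{equation}
The variables $\bar S_l^2\in[0,1/m]$ are independent. Given $\mathcal F$, the variables $u_lS_l$ are independent and lie in intervals of lengths $2|u_l|/\sqrt m$. By Fact~\ref{f:prob}(i), each of the three events fails with probability at most $e^{-c_0m}$, where $c_0>0$ is absolute.

Since $(s+1)/m\le1/4$, Fact~\ref{f:prob}(iv) gives $\|[\tilde g_0,\dots,\tilde g_s]\|\le1.9$ except with probability $e^{-0.08m}$. Choose $m_0$ so large that
\[
3(3/\delta)^se^{-c_0m_0s}+e^{-0.08m_0s}<1\qquad\forall\,s\ge1 .
\]
We can then fix an outcome for which $\|[g_0,\dots,g_s]\|\le2$ and the events hold at all points of the net.

\smallskip\noindent{\bf Part 2:} (No approximate solution.) Suppose that $(\xi,c')$ satisfies \eqref{both}, and take $c$ in the net with $\|c-c'\|\le\delta$. Then $\|Y-g_0-\sum_jc_j'g_j\|\le4\delta$. Using $\zeta=S$ in \eqref{both}, we obtain
\[
\sum_l|Y_l|\,|S_l-\xi_l|=\la Y,S-\xi\ra\le9\delta .
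\]
Split the coordinates according to whether $|Y_l|\le\alpha/\sqrt m$. By \eqref{E1} and $|S_l-\xi_l|\le2/\sqrt m$,
\[
\|S-\xi\|^2\le4\alpha+18\delta/\alpha<0.008^2 .
\]
Hence $\|S-\sum_jc_jy_j\|\le0.008+2\delta\le0.01$. As $\|S\|=1$, this gives $\|c\|\ge0.99$. Now \eqref{early} yields $\la u,S\ra>0.92$, whereas \eqref{E2} yields $\la u,S\ra\le0.91$, a contradiction.
\end{proof}

\subsection{Enforcing Assumption \ref{a2}}

Fix $\beta>0$. Run a second copy of {\bf Procedure R}, whose objects carry a prime, with $d=1$, $N'\ge3k$ and $\gamma'^2=1/(2k)$. Its inputs have the form $(25\beta,w)$ with $w\in\RR^{N'}$, and no release occurs. Put
\[
\Phi(w):=\Psi'(25\beta,w),\qquad w_*:=J'(25\beta),\qquad\xi_*:=-(1,\dots,1)/\sqrt m .
\]
Then $\Phi(w_*)=0$ and $\|w_*\|^2\le1250\beta^2k$ by Proposition~\ref{p:R}.

\begin{lemma}\label{l:switch}
Let $N\ge0$, and let $F=(F_1,F_2)$ be an affine operator on $\RR^m\times\RR^N$ whose linear part $\dot F$ satisfies
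\begin{equation}\label{hypo}
\la\dot F(\eta,q),(\eta,q)\ra\ge-9\beta^2\|\eta\|^2+\tfrac12\beta^2\|q\|^2\qquad\forall\,(\eta,q).
\end{equation}
Suppose that $F_2(\xi_*,p_*)=0$ and $\|F_1(\xi_*,p_*)\|\le3\beta^2$ for some $p_*$. Then there is an affine map $\Sigma:\RR^{N'}\to\RR^m$ such that:
\begin{enumerate}
\item $\Sigma$ is $\sqrt2\beta$-Lipschitz, and $\Sigma(w)=0$ whenever $(25\beta,w)$ was an input.
\item On $C=K_m\times\RR^N\times\RR^{N'}$, the operator
\begin{equation}\label{T}
T(\xi,p,w):=\big(F_1(\xi,p)+\Sigma(w),\ F_2(\xi,p),\ \Phi(w)\big)
\end{equation}
satisfies {\rm\ref{a2}}, and $x_*:=(\xi_*,p_*,w_*)$ is the only solution of \eqref{prob}.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell$ be the projection of $(25\beta,w_*)$ onto $V'^\perp$. Proposition~\ref{p:R}(iii) gives $\|\ell\|^2\ge625\beta^2/2$. Define
\[
\sigma(w):=\frac{\la\ell,(25\beta,w)\ra}{\|\ell\|^2},\qquad b:=-22\beta^2\xi_*-F_1(\xi_*,p_*),\qquad\Sigma(w):=\sigma(w)\,b .
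\]
The inputs lie in $V'$ and $\|b\|\le25\beta^2$, which proves (i).

Since $\sigma(w_*)=1$, we have $T(x_*)=(-22\beta^2\xi_*,0,0)$. Let $x=(\xi,p,w)\in C$ and $(\eta,q,h)=x-x_*$. The coordinates of $\eta$ lie in $[0,2/\sqrt m]$, so
\begin{equation}\label{sw1}
\la T(x_*),x-x_*\ra=\frac{22\beta^2}{\sqrt m}\sum_l\eta_l\ge11\beta^2\|\eta\|^2 .
\end{equation}
In particular, $x_*\in S_*$. Next, $\ell\in\ker U'$ and $\sigma(w)-1=\la\ell,(0,h)\ra/\|\ell\|^2$. Thus $\|\Pi'(0,h)\|\ge\|\ell\|\,|\sigma(w)-1|$. Since $\Phi(w)=\Psi'(0,h)$, \eqref{energy} gives
\begin{equation}\label{sw2}
\la\Phi(w),h\ra\ge\frac{\|h\|^2}{4k}+\frac{625}4\beta^2(\sigma(w)-1)^2 .
\end{equation}
Finally,
\begin{equation}\label{sw3}
\la\Sigma(w)-\Sigma(w_*),\eta\ra\ge-25\beta^2|\sigma(w)-1|\,\|\eta\|\ge-\beta^2\|\eta\|^2-\frac{625}4\beta^2(\sigma(w)-1)^2 .
\end{equation}
Adding \eqref{hypo}, \eqref{sw1}, \eqref{sw2} and \eqref{sw3}, we obtain
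\[
\la T(x),x-x_*\ra\ge\beta^2\|\eta\|^2+\tfrac12\beta^2\|q\|^2+\frac{\|h\|^2}{4k}.
\]
The right-hand side is positive for $x\ne x_*$. So $x_*\in\Sdual$, and no other point of $C$ solves \eqref{prob}.
\end{proof}

\subsection{The Lower Bound on Evaluations}

\begin{proposition}\label{p:hard}
Let $1\le s\le k$ be integers, $m=m_0s$ and $n\ge m+6k$. Let
\[
C=K_m\times\RR^{n-m},\qquad x^0=0,\qquad L=4,\qquad D=26\sqrt s,\qquad\eps=\frac{\delta s}{22k}.
\]
For every algorithm there is an instance of {\rm\ref{a1}--\ref{a2}} with these data and a unique solution on which none of the first $k$ evaluation points is an $\eps$-solution.
\end{proposition}
\begin{proof}
Put $\beta=\sqrt{s/(2k)}$, so that $\beta^2\le1/2$ and $\eps=\delta\beta^2/11$. Write $n=m+N+N'$ with $N,N'\ge3k$.

\smallskip\noindent{\bf Part 1:} (The answers.) Given $g_0,\dots,g_s\in\RR^m$, run {\bf Procedure R} with $d=m$ and $\gamma=\beta$, together with the primed copy. For each query $(\xi,p,w)$, give $(\beta\xi,p)$ to the first copy and $(25\beta,w)$ to the second. Answer with $(F_1(\xi,p),F_2(\xi,p),\Phi(w))$, where
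\[
F_1(\xi,p):=-\beta\,\Gamma(\beta\xi,p)-\beta^2g_0,\qquad F_2(\xi,p):=\Psi(\beta\xi,p).
\]
If the algorithm is undefined on some sequence of answers, extend it arbitrarily.

By Proposition~\ref{p:R}(iv), the $k$ queries cause $t<s$ releases. Complete $y_1,\dots,y_t$ to an orthonormal system $y_1,\dots,y_s$ by a fixed rule. Until $y_j$ is chosen, the interaction uses only $g_0,\dots,g_{j-1}$. These vectors therefore determine whether a $j$th release occurs, and they determine $y_j$ in either case. So Lemma~\ref{l:cube} applies, and we fix the vectors $g_0,\dots,g_s$ that it provides. In particular,
\begin{equation}\label{Ybound}
\|g_0+G\xi\|\le2\sqrt2<3\qquad\forall\,\xi\in K_m .
\end{equation}

\smallskip\noindent{\bf Part 2:} (The instance.) For $(\eta,q)\in\RR^m\times\RR^N$, let $\omega=\|\Pi(\beta\eta,q)\|$. By \eqref{energy},
\[
\la\dot F(\eta,q),(\eta,q)\ra\ge-4\beta\omega\|\eta\|+\tfrac12\big(\beta^2\|q\|^2-\beta^2\|\eta\|^2+\omega^2\big)\ge-\tfrac{17}2\beta^2\|\eta\|^2+\tfrac12\beta^2\|q\|^2 .
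\]
Put $p_*=\beta J\xi_*$. Then $\|p_*\|\le1$, $F_2(\xi_*,p_*)=0$ and $F_1(\xi_*,p_*)=-\beta^2(g_0+G\xi_*)$. In view of \eqref{Ybound}, Lemma~\ref{l:switch} applies. Let $T$ be the operator \eqref{T}. It satisfies \ref{a2}, and it agrees with all $k$ answers because $\Sigma$ vanishes at the queries. Its unique solution satisfies
\[
\|x_*\|^2\le2+1250\beta^2k=2+625s\le D^2 .
\]
The first block of $T$ is Lipschitz with constant $\sqrt{16\beta^2+2\beta^2}\le3$. The other two blocks together are $2$-Lipschitz. Hence \ref{a1} holds with $L=4$.

\smallskip\noindent{\bf Part 3:} (No query succeeds.) Suppose that a query $(\xi,p,w)\in C$ is an $\eps$-solution. The variable $p$ is unconstrained, so $\|\Psi(\beta\xi,p)\|\le\eps$. Since $(\beta\xi,p)\in V$, \eqref{close} gives
\[
\dist(\xi,Z)\le\sqrt2\,\eps/\beta^2\le\delta,\qquad\|F_1(\xi,p)+\beta^2(g_0+G\xi)\|\le4\eps .
\]
The first block of $T$ equals $F_1(\xi,p)$ at this point, and its norm is at most $4$ by \eqref{Ybound}. Lemma~\ref{l:gap} now yields
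\[
\beta^2\la g_0+G\xi,\zeta-\xi\ra\le\la F_1(\xi,p),\xi-\zeta\ra+8\eps\le11\eps=\delta\beta^2\qquad\forall\,\zeta\in K_m .
\]
Thus \eqref{both} holds with $c_j'=\la y_j,\xi\ra$ for $j\le t$ and $c'_j=0$ for $j>t$. This contradicts the choice of $g_0,\dots,g_s$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Let $k=\lfloor c\min\{n,\kappa^2,\kappa\sqrt{m+1}\}\rfloor$, where $c>0$ is a sufficiently small absolute constant. It suffices to show that $Q(n,m,\kappa)\ge k+1$, and we may assume that $k\ge1$.

\noindent{\bf Case 1:} $m<m_0$. Then $3k\le n$ and $6k\le6c\sqrt{m_0}\,\kappa\le\kappa$. So the instances of Proposition~\ref{p:free} belong to the class.

\noindent{\bf Case 2:} $m\ge m_0$. Apply Proposition~\ref{p:hard} with $s=\min\{k,\lfloor m/m_0\rfloor\}$. Its cube has dimension $m_0s\le m$, and $m_0s+6k\le(m_0+6)k\le n$. Since $m+1\le2m_0\lfloor m/m_0\rfloor$,
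\[
\frac{LD}\eps=\frac{2288}\delta\cdot\frac k{\sqrt s}\le\frac{2288}\delta\max\big\{\sqrt c,\ c\sqrt{2m_0}\big\}\,\kappa\le\kappa .
\]
So these instances belong to the class as well.
\end{proof}

\subsection{Polynomial-Time Algorithms}

Lemma~\ref{l:switch} can also hide a computationally hard problem inside an instance of \ref{a2}.

\begin{fact}\label{f:ppad}{\rm(See \cite{BCCF}, which builds on \cite{Rub})}
For some constant $\delta_1>0$, the following problem is PPAD-hard. Given rational $A_0\in[-1,1]^{m\times m}$ and $b_0\in[-1,1]^m$, find $z\in[0,1]^m$ with $\la A_0z+b_0,z-z'\ra\le\delta_1$ for all $z'\in[0,1]^m$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{ppad}]
We use the machine to solve the problem in Fact~\ref{f:ppad}. After padding with zeros, $m$ is a perfect square. Put
\[
z(\xi):=\tfrac{\sqrt m}2(\xi-\xi_*),\qquad F_1(\xi):=\frac{A_0z(\xi)+b_0}{2m^2},\qquad\frac1\eps:=\Big\lceil\frac{3m^3}{\delta_1}\Big\rceil .
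\]
Then $z$ maps $K_m$ onto $[0,1]^m$. The operator $F_1$ is $1$-Lipschitz, and $\|F_1\|\le1$ on $K_m$. So Lemma~\ref{l:switch} applies with $N=0$ and $\beta=1$.

Take $k$ a perfect square, $N'=k(k+2)$ and $D=36\sqrt k$. The operator \eqref{T} is $4$-Lipschitz, and $\|x_*\|^2\le1+1250k\le D^2$. Since $\kappa=144\sqrt k/\eps$ and $\theta>0$, we can choose $k$ bounded by a polynomial in $m$ with $q(m)\kappa^{2-\theta}\le k-1$.

Run the machine, and answer each query $(\xi,w)$ by $(F_1(\xi),\Phi(w))$. Up to the $k$th query, the answers given so far always agree with a valid instance, by Lemma~\ref{l:switch}. So the machine stops in time polynomial in $m$, after at most $k-1$ queries. Treat its output $(\xi,w)$ as one more query, and only then define $\Sigma$. The output is an $\eps$-solution of the resulting instance, and $\Sigma(w)=0$. By Lemma~\ref{l:gap},
\[
\la A_0z(\xi)+b_0,\ z(\xi)-z(\zeta)\ra=m^{5/2}\la F_1(\xi),\xi-\zeta\ra\le3m^{5/2}\eps\le\delta_1\qquad\forall\,\zeta\in K_m .
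\]

It remains to compute the answers in polynomial time. No release occurs, so $V'$ is the span of the rational inputs, and the vectors $v$ are their normalized Gram--Schmidt vectors. Split $\RR^{N'}$ into $k$ blocks of $k+2$ coordinates. In the $i$th relay, use Gaussian elimination to find a nonzero rational vector supported on the $i$th block and orthogonal to the inputs so far, and let $f$ be its normalization. Each answer is then a rational vector plus at most $k$ rational vectors multiplied by square roots of rationals, all of polynomial bit length. It can therefore be computed to the requested precision in polynomial time.
\end{proof}

\section{Conclusion}\label{s:concl}

For affine problems under \ref{a2}, the deterministic worst-case number of evaluations is determined by $n$, by $\kappa$, and by the dimension $m$ spanned by the normal vectors. In high dimension, the bound $O(\kappa^2)$ of the conditional extragradient algorithm can be improved by a factor of order $\max\{1,\kappa/\sqrt{m+1}\}$, and by no more. The lower bound applies in particular to the larger class of Lipschitz operators satisfying \ref{a2}. The upper bounds $O(n)$ and $O(\kappa\sqrt{m+1})$ use that $T$ is affine.

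Two questions remain open. {\bf Procedure R} adapts to the queries, so our proof does not cover randomized algorithms. It also does not cover algorithms that can multiply by $A^\top$. We do not know whether either resource lowers the order $\kappa\sqrt{m+1}$.

\begin{thebibliography}{99}

\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

\bibitem{APY} I. Anagnostides, I. Panageas and J. Yan, On the role of geometry in solving variational inequalities, arXiv:2611.04151.

\bibitem{BDP} J.Y. Bello-Cruz, R. D\'iaz Mill\'an and H.M. Phan, Conditional extragradient algorithms for solving variational inequalities, arXiv:1411.4338.

\bibitem{BCCF} M. Bernasconi, M. Castiglioni, A. Celli and G. Farina, Improved hardness results for min-max optimization with coupled constraints, arXiv:2411.03248.

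\bibitem{COZ} Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, \emph{Proc. ICML}, 2024.

\bibitem{DL} C.D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, \emph{Comput. Optim. Appl.} 60 (2015) 277--310.

\bibitem{DS} K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.

\bibitem{HMT} H. Hamaguchi, N. Marumo and A. Takeda, The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, arXiv:2612.32206.

\bibitem{HS} P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, \emph{Acta Math.} 115 (1966) 271--310.

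\bibitem{Kor} G.M. Korpelevich, The extragradient method for finding saddle points and other problems, \emph{Ekonom. i Mat. Metody} 12 (1976) 747--756.

\bibitem{Mon} A. Montanari, Optimization of the Sherrington--Kirkpatrick Hamiltonian, \emph{Proc. FOCS}, 2019.

\bibitem{Nem} A.S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992) 153--175.

\bibitem{Pot} V.P. Potapov, The multiplicative structure of $J$-contractive matrix functions, \emph{Trudy Moskov. Mat. Obshch.} 4 (1955) 125--236.

\bibitem{Rub} A. Rubinstein, Inapproximability of Nash equilibrium, \emph{SIAM J. Comput.} 47 (2018) 917--959.

\bibitem{SS} M.V. Solodov and B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999) 323--345.

\bibitem{SCS} H. Sompolinsky, A. Crisanti and H.J. Sommers, Chaos in random neural networks, \emph{Phys. Rev. Lett.} 61 (1988) 259--262.

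\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{YR} T. Yoon and E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, \emph{Proc. ICML}, 2021.

\end{thebibliography}

\end{document}
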